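# Exact Recovery in the Latent Space Model: A Dichotomy Between Euclidean and Other Smooth Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke and Honorio gave the impossibility condition $-p\log q\le c/n$ for the two-community Latent Space Model, where $p$ and $pq$ are the edge probabilities within and across communities. We determine, up to logarithmic factors, how far this condition can be improved for a fixed smooth norm in fixed dimension $d\ge3$, when the covariance is bounded and a sparsity factor sets the density. If the norm is Euclidean and $p$ is bounded away from 1, exact recovery requires $np(1-q)^2\gtrsim\log n$, as in the block model. For every other smooth norm, and every average degree above a power of $\log n$, we construct an anisotropic model with $-p\log q\le\mathrm{polylog}(n)/n$ in which a polynomial-time algorithm that knows the parameters recovers all labels. No norm permits recovery when $np(1-q)\le c\log n$.

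## 1 Introduction

The difficulty of community detection is usually measured by comparing the edge probability $p$ inside a community with the edge probability $pq$ across communities. In the symmetric Stochastic Block Model (SBM) with $p$ bounded away from 1, exact recovery becomes possible when $np(1-q)^2$ is of order $\log n$ [Abbe et al., 2016, Mossel et al., 2015, Chen and Xu, 2014]. This condition is *quadratic* in the gap $1-q$.

In the Latent Space Model (LSM) of Hoff et al. [2002], edges depend on distances between hidden vectors. Ke and Honorio [2019] studied two isotropic Gaussian clusters under the Euclidean distance. Their impossibility condition, $-p\log q\le 3\log 2/(10n)$, is *linear* in the gap. A later version of their paper, on general latent domains, states a linear necessary condition and a quadratic sufficient one. The original ends by suggesting non-diagonal covariances and other metrics. We ask which of the two scales is the true one under these extensions.

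Subsequent work gives error rates for sparse latent eigenmodels [Gao et al., 2020] and spectral guarantees for Gaussian mixture graphs and inhomogeneous geometries [Li and Schramm, 2023, Avrachenkov et al., 2026]. The closest exact recovery result is that of Fernandez V and Zhu [2026], for Gaussian mixtures with an inner-product kernel. Its signal condition is on the quadratic scale. We know of no result showing that the choice of norm can change the scale.

We show that it can. Fix the dimension $d$ and the norm, and let the covariance be bounded.

- For **every** norm, exact recovery is impossible if $np(1-q)\le c\log n$ (Theorem 1).
- For **Euclidean** norms with $p$ bounded away from 1, it is impossible if $np(1-q)^2\le c\log n$. The same holds for smooth, positively curved norms in the plane (Theorem 2).
- For **every non-Euclidean** $C^4$ norm with $d\ge3$, some choice of mean and covariance allows exact recovery in polynomial time, with known parameters, although $-np\log q\le\mathrm{polylog}(n)$. This holds at every average degree above a power of $\log n$, and also for all $\ell_r$ norms with $1<r<\infty$, $r\ne2$ (Theorem 3).

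So for these non-Euclidean norms, the linear condition is optimal up to logarithms. At constant density, all labels can be recovered when the two edge probabilities differ by $n^{-1+o(1)}$. The SBM needs a difference of $n^{-1/2+o(1)}$.

The reason is geometric. Place the communities on two parallel flats at distance $t$, so that typically $1-q$ is of order $t^2$. In Euclidean space, moving a node perpendicularly from one flat to the other changes its squared distances by only $O(t^2)$. Such a direction is available whenever there is a norm-one projection onto the flat. By the theorem of Kakutani [1939], in dimension at least three only Euclidean norms have such projections onto all subspaces. In other norms the move can leave a trace of order $t$, which cancels from the edge marginals but can be detected by triangulation.

Kakutani's theorem motivates the construction, but our proof uses the third derivative of the squared norm, known in Finsler geometry as the Cartan tensor [Bao et al., 2000]. Related first-order differences between Euclidean and other norms appear in rigidity theory [Kitson and Power, 2014]. The reduction to single-node tests follows the SBM literature above. Small groups of nearby nodes were used as landmarks by Huang et al. [2024].

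Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the construction and the algorithm. Section 5 combines them, and Section 6 lists the standard tools we use.

## 2 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and put $V(x)=\|x\|^2$. The norm is *Euclidean* if $V$ is a quadratic form. We write $|\cdot|$ for the standard length. Smoothness of a norm always refers to $\mathbb R^d\setminus\{0\}$.

**Definition 1** (Symmetric LSM). Let $n$ be even, $\mu\in\mathbb R^d$, $\Sigma\succeq0$ and $\rho\in(0,1]$. Draw $y\in\{\pm1\}^n$ uniformly subject to $\sum_iy_i=0$. Draw independent vectors $x_i\sim N(y_i\mu,\Sigma)$. Join each pair $i,j$ independently with probability $\rho e^{-V(x_i-x_j)}$, and let $A$ be the adjacency matrix.

The model of Ke and Honorio has $V=|\cdot|^2$, $\Sigma=\sigma^2I$ and $\rho=1$. We allow $\mu,\Sigma,\rho$ to depend on $n$, and **we assume throughout that $\Sigma\preceq LI$ for a fixed $L$**. Positive constants $c,C$ may depend on the norm and on $L$, and $n$ is sufficiently large.

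The learner sees $A$ and knows the parameters. It achieves *exact recovery* if $\mathbb P\{\hat y=\pm y\}\to1$. We call exact recovery *impossible* if this probability tends to 0 for every estimator.

Let $Z\sim N(0,2\Sigma)$ and $m=2\mu$, and define
$$p=\rho\,\mathbb Ee^{-V(Z)},\qquad pq=\rho\,\mathbb Ee^{-V(Z+m)},\qquad D=\mathbb E[V(Z+m)-V(Z)].$$
Jensen's inequality gives $c\rho\le p\le\rho$. There is no closed formula for $q$ in a general norm, and the following lemma takes its place.

**Lemma 1.** For every norm:

(a) $0\le p(1-q)\le\rho D$;

(b) $\mathbb E(\|Z+m\|-\|Z\|)^2\le D$;

(c) if $q\ge1/2$, then $D\le C(1-q)$.

*Proof.* By Anderson's inequality (Lemma 8), the function $\Delta(u)=\mathbb P\{V(Z)\le u\}-\mathbb P\{V(Z+m)\le u\}$ is nonnegative. Put $D_2=\mathbb E[V(Z+m)^2-V(Z)^2]$. Then
$$p(1-q)=\rho\int_0^\infty e^{-u}\Delta(u)\,du,\qquad D=\int_0^\infty\Delta(u)\,du,\qquad D_2=\int_0^\infty2u\,\Delta(u)\,du .$$
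This gives (a).

Write $r=\|z\|$, $r_\pm=\|z\pm m\|$ and $g(z)=\frac12(r_+^2+r_-^2)-r^2$. By symmetry $D=\mathbb Eg(Z)$. The triangle inequality gives
$$g=\tfrac12\sum_\pm(r_\pm-r)^2+r(r_++r_--2r)\ \ge\ \tfrac12\sum_\pm(r_\pm-r)^2,\tag{1}$$
which proves (b).

For (c), the conditions $q\ge1/2$ and $\Sigma\preceq LI$ force $\|m\|\le C$. By (1),
$$\tfrac12(r_+^4+r_-^4)-r^4=\tfrac12\sum_\pm(r_\pm^2-r^2)^2+2r^2g\le C(1+r^2)g .$$
Write $Z=R\Theta$, where $R\sim\chi_d$ is independent of $\Theta$ and $\|\Theta\|\le C$. The function $\phi(u)=\frac12\sum_\pm V(\Theta\pm um)-V(\Theta)$ is convex and vanishes at 0. Hence $g(R\Theta)/R=R\phi(1/R)$ is nonincreasing in $R$. Chebyshev's association inequality, applied under the size-biased law of $R$, gives
$$\mathbb E[R^2g(Z)]\le\frac{\mathbb ER^3}{\mathbb ER}\,\mathbb Eg(Z).$$
Therefore $D_2\le CD$. If $D>0$, Jensen's inequality for the density $\Delta/D$ gives $p(1-q)\ge\rho De^{-D_2/(2D)}\ge c\rho D$. Since $p\le\rho$, (c) follows. ∎

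## 3 Impossible Regime

Since $1-q\le-\log q$, the first theorem gains a factor $\log n$ over the condition of Ke and Honorio in our setting of fixed dimension and bounded covariance. The second gains a square root for special norms.

**Theorem 1.** For every norm there is $c_0>0$ such that exact recovery is impossible whenever
$$np(1-q)\le c_0\log n .$$

**Theorem 2.** Suppose that the norm is Euclidean, or that $d\le2$ and $V$ is $C^2$ with positive definite Hessian away from 0. For every $\kappa\in(0,1)$ there is $c_1>0$ such that exact recovery is impossible whenever
$$p\le1-\kappa\qquad\text{and}\qquad np(1-q)^2\le c_1\log n .$$

The edges are dependent, so their marginal laws alone do not bound the information in the graph. We condition on most of the latent structure instead.

Put $\vartheta(x)=\arcsin\sqrt{\rho e^{-V(x)}}$. The Hellinger affinity of two Bernoulli laws with parameters $\sin^2\vartheta$ and $\sin^2\vartheta'$ is $\cos(\vartheta-\vartheta')$. Differentiating with respect to $\|x\|$ and to $V(x)$ gives
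$$|\vartheta(x)-\vartheta(x')|\le\sqrt\rho\,\big|\|x\|-\|x'\|\big|,\qquad|\vartheta(x)-\vartheta(x')|\le\sqrt{\tfrac{\rho}{1-\rho}}\,|V(x)-V(x')|,\tag{2}$$
the second bound for $\rho<1$.

**Lemma 2.** Write $\mu=v+w$, with $v$ in the range of $\Sigma$ and $v^\top\Sigma^+v=O(1)$, where $\Sigma^+$ is the pseudoinverse. Let $h(x)=\max_\pm|\vartheta(x\pm2w)-\vartheta(x)|$, and assume $h\le1/2$ everywhere. Suppose there is a set $\mathcal G\subset\mathbb R^d$ such that, for $\xi'\sim N(\pm v,\Sigma)$ with either sign,
$$\mathbb P\{\xi'\in\mathcal G\}\ge n^{-2/5},\qquad\sup_{\xi\in\mathcal G}\mathbb E\,h(\xi-\xi')^2\le\frac{\log n}{100\,n}.$$
Then exact recovery is impossible.

*Proof.* Generate $y$ by matching the nodes at random into ordered pairs $(i,i')$ and choosing independent uniform signs $y_i=-y_{i'}$. Put $\xi_i=x_i-y_iw\sim N(y_iv,\Sigma)$ and $h_{ij}=h(\xi_i-\xi_j)$.

Among the pairs with $\xi_i,\xi_{i'}\in\mathcal G$, use independent coins to *select* some, so that each pair is selected with overall probability exactly $n^{-4/5}$. With high probability $(\frac12+o(1))n^{1/5}$ pairs are selected. Given the selected set, the pairs remain independent. The conditional law of $(y_j,\xi_j)$ has density at most $n^{2/5}$ with respect to its original law if $j$ is selected, and at most 2 otherwise. This has two consequences.

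First, the sum of $h_{ij}^2$ over nodes $i,j$ in different selected pairs has conditional mean $O(n^{-1/5}\log n)$. So it is $o(1)$ with high probability.

Second, for a selected pair let $S=\sum_{j\text{ unselected}}(h_{ij}^2+h_{i'j}^2)$. Given $\xi_i,\xi_{i'}$, this is a sum of independent terms in $[0,1]$, one for each unselected pair, and its mean is at most $0.04\log n$. By Chebyshev's inequality, $S\le0.05\log n$ with probability $1-o(1)$. So with high probability at least half of the selected pairs satisfy this bound.

Now reveal the matching, all $\xi_i$, the selected set and the unselected labels. An estimator with $\hat y=\pm y$ then determines all the remaining signs. These signs are conditionally independent, with log-odds $2v^\top\Sigma^+(\xi_i-\xi_{i'})$. With high probability all the log-odds are $O(\sqrt{\log n})$.

Replace each edge between different selected pairs by an independent edge of probability $\sin^2\vartheta(\xi_i-\xi_j)$. This changes the law by at most $(\sum h_{ij}^2)^{1/2}=o(1)$ in total variation. What remains is a product of independent binary tests, one for each selected pair.

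Since $\cos h\ge e^{-h^2}$ on $[0,1]$, the two hypotheses of a test have affinity at least $\cos(1)e^{-S}$. The factor $\cos(1)$ accounts for the edge inside the pair. The Bayes error is at least half the smaller prior probability times the squared affinity. This is at least $n^{-1/10-o(1)}$ when $S\le0.05\log n$. So all tests succeed with probability at most $(1-n^{-1/10-o(1)})^{n^{1/5}/5}\to0$. ∎

*Proof of Theorem 1.* We apply Lemma 2 with $v=0$ and $w=\mu$. If $q<1/2$, then $h^2\le C\rho\le Cc_0\log n/n$ everywhere, and we take $\mathcal G=\mathbb R^d$.

If $q\ge1/2$, then (2) and Lemma 1 give
$$\mathbb Eh(Z)^2\le2\rho D\le Cp(1-q)\le Cc_0\log n/n .$$
Let $\mathcal G=\{\xi:\mathbb Eh(\xi-\xi')^2\le2\mathbb Eh(Z)^2\}$. By Markov's inequality it has probability at least $1/2$.

It remains to check $h\le1/2$. This is automatic if $\rho\le1/5$. If $\rho>1/5$, then $D=O(\log n/n)$. On the other hand, $\|\mu\|>1/4$ would give $D\ge\frac1{16}\mathbb P\{\|Z\|\le\frac18\}\ge c$ by Lemma 1(b). Hence $\|\mu\|\le1/4$, and $h\le1/2$ by (2). ∎

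*Proof of Theorem 2.* Constants here may depend on $\kappa$. Under either hypothesis, $V$ is strongly convex with Lipschitz gradient. Moreover, every subspace is the range of a projection of norm at most one. In the Euclidean case this is the orthogonal projection, and for a line it comes from the Hahn–Banach theorem.

Let $\delta_0$ be a small constant. If $1-q\ge\delta_0$, Theorem 1 applies once $c_1\le c_0\delta_0$. So assume that $\delta:=\max(1-q,n^{-1/2})\le\delta_0$. Then $n\rho\delta^2\le Cc_1\log n+1$. Strong convexity and Lemma 1(c) give $|\mu|^2\le CD\le C\delta$.

Let $\mathcal E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $\delta$. Let $\Pi$ be a projection onto $\mathcal E$ of norm at most one. Set $v=\Pi\mu$ and $w=\mu-v$. Then $v^\top\Sigma^+v\le C$ and $h\le2\|w\|\le C\sqrt\delta\le1/2$. By Lemma 2, it suffices to find a set $\mathcal G$ of probability at least $n^{-2/5}$ on which $\mathbb Eh(\xi-\xi')^2\le C\rho\delta^2$.

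For $u\in\mathcal E$ and real $r$, we have $\|u+rw\|\ge\|\Pi(u+rw)\|=\|u\|$. Hence $\nabla V(u)\cdot w=0$. Let $x^\perp$ be the component of $x$ orthogonal to $\mathcal E$ in the standard inner product. Since $\nabla V$ is Lipschitz,
$$|V(x\pm2w)-V(x)|\le C|w|\,(|x^\perp|+|w|).$$
The vector $\xi'^\perp$ is a centered Gaussian with covariance at most $\delta I$, independent of the component in $\mathcal E$. So $\mathcal G_0=\{\xi:|\xi^\perp|^2\le2d\delta\}$ has probability at least $1/2$. For $\xi\in\mathcal G_0$,
$$|V(\xi-\xi'\pm2w)-V(\xi-\xi')|\le C\delta\,\Gamma,\qquad\Gamma=1+|\xi'^\perp|/\sqrt\delta,\qquad\mathbb E\Gamma^2\le C.\tag{3}$$
If $\rho\le1-\kappa/2$, the second bound in (2) shows that $\mathcal G=\mathcal G_0$ works.

If $\rho>1-\kappa/2$, edges between very close nodes are almost deterministic and can be more informative. We avoid them by using nodes in the tail. We have $\mathbb EV(Z)\ge\rho-p\ge\kappa/2$, so the top eigenvalue $\lambda$ of $\Sigma$ is bounded below by a constant. Take $\delta_0$ smaller than that constant. Let $\xi_1$ denote the coordinate along the top eigenvector, and put
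$$\mathcal G=\mathcal G_0\cap\{\xi_1\ge\sqrt{0.7\lambda\log n}\}.$$
This set has probability $n^{-0.35+o(1)}$. For $\xi\in\mathcal G$, (3) and the first bound in (2) give
$$h(\xi-\xi')^2\le C\,\Gamma^2\min\{\delta,\ \delta^2/(\xi_1-\xi_1')^2\}.$$
The variable $\xi_1'$ is independent of $\Gamma$, and its density on $[\xi_1-1,\xi_1+1]$ is at most $n^{-0.35+o(1)}$. Therefore
$$\mathbb Eh(\xi-\xi')^2\le C\delta^2+n^{-0.35+o(1)}\delta^{3/2}\le C\rho\delta^2,$$
because $\sqrt\delta\ge n^{-1/4}$ and $\rho\ge1/2$. ∎

## 4 Polynomial-Time Regime for Non-Euclidean Norms

Let $d\ge3$. The construction needs regularity of the norm near one point only.

**Definition 2.** A point $e\ne0$ is a *skew point* if $V$ is $C^4$ near $e$, $\nabla^2V(e)\succ0$ and $\nabla^3V(e)\ne0$.

**Lemma 3.** Every non-Euclidean $C^4$ norm has a skew point. So does $\ell_r$ for $1<r<\infty$, $r\ne2$.

*Proof.* For a $C^4$ norm, the open set $\{\nabla^2V\succ0\}$ contains every minimizer of $V(x)/|x|^2$, so it is nonempty. If there is no skew point, the Hessian is constant on each component of this set. Such a component is then also closed in $\mathbb R^d\setminus\{0\}$, so it is the whole of $\mathbb R^d\setminus\{0\}$. Hence $V$ is a quadratic form.

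For $\ell_r$, the function $V$ is smooth with positive definite Hessian on the open positive orthant. It is not quadratic there, since $(1+u^r)^{2/r}=1+\frac2ru^r+o(u^r)$ as $u\downarrow0$. ∎

**Coordinates.** Fix a skew point $e$ with $\|e\|=1$, and use the inner product $\langle\cdot,\cdot\rangle=\frac12\nabla^2V(e)$. Homogeneity gives
$$\langle e,e\rangle=1,\qquad\nabla V(e)=2\langle e,\cdot\rangle,\qquad\nabla^3V(e)[e,\cdot,\cdot]=0 .$$
Since $d\ge3$, the cubic form $Q(u)=\frac16\nabla^3V(e)[u,u,u]$ is nonzero on some plane orthogonal to $e$. Let $u_\theta$ run over the unit circle of that plane. The trigonometric polynomial $\alpha(\theta)=Q(u_\theta)$ is nonzero and changes sign under $\theta\mapsto\theta+\pi$. So there is a closed arc $J$ on which neither $\alpha$ nor $\beta:=\alpha'$ vanishes.

For $\theta\in J$, write $(s,a,b)$ for the point $se+au_\theta+bu_{\theta+\pi/2}$. Put $r=|a|+|b|$ and $W=V-s^2-a^2-b^2$. Apply Taylor's theorem to $V=s^2V(1,a/s,b/s)$. In the cone $r\le c|s|$, uniformly in $\theta$,
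$$W=\frac{\alpha a^3}{s}+O\Big(\frac{r^2|b|}{|s|}+\frac{r^4}{s^2}\Big),\tag{4}$$
$$\partial_sW=O\Big(\frac{r^3}{s^2}\Big),\qquad\partial_aW=O\Big(\frac{r^2}{|s|}\Big),\qquad\partial_bW=\frac{\beta a^2}{s}+O\Big(\frac{r|b|}{|s|}+\frac{r^3}{s^2}\Big).\tag{5}$$
Outside the cone, both $V$ and $s^2$ are $O(r^2)$. So everywhere
$$V=s^2+O(r^2).\tag{6}$$
The term $\beta a^2/s$ in (5) will carry the labels. It is absent for a Euclidean norm.

**The model.** Let $K$ be a large absolute constant, and assume
$$(\log n)^{-1/2}\le\sigma\le\tfrac14,\qquad n^{1-10\sigma^2}\rho\ge(\log n)^{42K+1}.\tag{7}$$
Define
$$\eta=(\log n)^{-K},\qquad\varepsilon=\sqrt{\frac{\log n}{n\rho}},\qquad t=n^{5\sigma^2}\eta^{-16}\varepsilon .$$
By (7), $n^{-1/2}\le\varepsilon\le t\le\eta^5$. The latent vectors are
$$x_i=(s_i,a_i,y_it),\qquad s_i\sim N(0,\sigma^2),\quad a_i\sim N(0,\eta^2),$$
with all $s_i,a_i$ independent. The notation $\tilde O(\cdot)$ hides a power of $\log n$ whose exponent **does not depend on $K$**. We choose $K$ so large that every $\tilde O(\eta^{1/4})$ below is $o(1)$.

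**Lemma 4.** For some $\theta\in J$, which may depend on $n$, we have $D\le Ct^2\eta^{-1}\log n$.

*Proof.* Define $D(\theta)$ for all $\theta\in[0,2\pi]$ by the same construction. It is nonnegative by Lemma 1. Let $\bar V(s,r)=\int_0^{2\pi}V(se+ru_\theta)\,d\theta$. For independent $s\sim N(0,2\sigma^2)$ and $a\sim N(0,2\eta^2)$,
$$\int_0^{2\pi}D(\theta)\,d\theta=\mathbb E\big[\bar V(s,\sqrt{a^2+4t^2})-\bar V(s,|a|)\big]\le C\,\mathbb E\big[(|s|+|a|+t)\min(t,t^2/|a|)\big].$$
The density of $a$ is at most $1/\eta$, so the right side is $O(t^2\eta^{-1}\log(1/t))$. The arc $J$ has fixed length, and the claim follows. ∎

Fix this $\theta$, and let
$$\Omega=\{|s|\le2\sigma\sqrt{\log n},\ |a|\le2\eta\sqrt{\log n},\ |b|\le t\},\qquad\Omega^\pm=\Omega\cap\{b=\pm t\}.$$
All $x_i$ lie in $\Omega$ with probability $1-O(1/n)$. We condition on this event when analyzing the algorithm, so the $s_i,a_i$ become independent truncated Gaussians. Let $\nu$ be the resulting law of one latent vector with a uniform label.

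**Population statistics.** For $w:\Omega\to[0,1]$, define
$$Tw(x)=\int e^{-V(x-x')}w(x')\,d\nu(x').$$
This function is $O(1)$-Lipschitz. By (6), the normalized expected degree $F=T1$ satisfies
$$F(x)=F_0(s)+\tilde O(\eta^2)\ \text{ on }\Omega,\qquad F_0(s)=(1+2\sigma^2)^{-1/2}e^{-s^2/(1+2\sigma^2)}.\tag{8}$$
The function $F_0$ decreases in $|s|$, with slope of order $\sigma$ on $[2\sigma,8\sigma]$.

Let $\psi(u)=(1-|u|)_+$. We use nine landmarks $z=(s_z,a_z,0)$, arranged in three columns $s_z\in\{-\sigma,-2\sigma,-3\sigma\}$ and three rows $a_z\in\{-\eta,0,\eta\}$. For $k=4,5,6$ and each landmark $z$, define
$$w_k(x)=\mathbf 1\{s>0\}\,\psi\big(\eta^{-1/2}(F(x)-F_0(k\sigma))\big),\qquad G_k=Tw_k,$$
$$v_z(x)=\psi\big(\eta^{-4}\max_k|G_k(x)-G_k(z)|\big),\qquad\Phi_z=Tv_z .$$
Let $\Phi=(\Phi_z)_z$, a map from $\Omega$ to $\mathbb R^9$. All these functions are determined by the parameters.

**The algorithm.** Put $\hat T=A/(n\rho)$.

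1. Compute $\hat F=\hat T\mathbf 1$ and $U=\{j:F_0(7\sigma)\le\hat F_j\le F_0(3\sigma)\}$. Solve the semidefinite program
$$\max\ \sum_{i\ne j\in U}(A_{ij}-\rho e^{-25\sigma^2})Y_{ij}\quad\text{subject to}\quad Y\succeq0,\ Y_{ii}=1.\tag{9}$$
Let $\hat\omega\in\{\pm1\}^U$ be the signs of one row of the solution.
2. Set $\hat w_{k,j}=\mathbf 1\{j\in U,\ \hat\omega_j=1\}\,\psi(\eta^{-1/2}(\hat F_j-F_0(k\sigma)))$ and $\hat G_k=\hat T\hat w_k$.
3. Set $\hat v_{z,j}=\psi(\eta^{-4}\max_k|\hat G_{k,j}-G_k(z)|)$ and $\hat\Phi_z=\hat T\hat v_z$.
4. Label node $i$ according to whether $(\hat\Phi_{z,i})_z$ is closer to $\Phi(\Omega^+)$ or to $\Phi(\Omega^-)$ in the maximum norm.

Fix $w:\Omega\to[0,1]$. Given $y$ and $x_i$, the variables $A_{ij}w(x_j)$ are independent and lie in $[0,1]$. Their total mean is $n\rho\,Tw(x_i)+O(\rho)$. By Bernstein's inequality (Lemma 9), with probability $1-O(1/n)$,
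$$\frac1{n\rho}\sum_jA_{ij}w(x_j)=Tw(x_i)+O(\varepsilon)\quad\text{for all }i.\tag{10}$$

The program (9) does not estimate the labels. It finds which side of the origin the nodes of $U$ lie on.

**Lemma 5.** Let $\omega_j=\operatorname{sign}(s_j)$. With probability $1-O(1/n)$, the set $U$ contains every $j$ with $3\sigma+\eta<|s_j|<7\sigma-\eta$, and $\hat\omega=\pm\omega$ on $U$.

*Proof.* Let $U_0=\{j:3\sigma\le|s_j|\le7\sigma\}$. Let $U_1$ be the set of $j$ for which $|s_j|$ is within $\eta$ of $3\sigma$ or $7\sigma$. By (8) and (10), $U$ and $U_0$ differ only inside $U_1$. With the stated probability we also have $|U|\ge cn$ and $|U_1|=\tilde O(\eta n)$.

Let $\bar A=\mathbb E[A\mid x_1,\dots,x_n]$. For $i,j\in U$, the distance $|s_i-s_j|$ is at most $4\sigma+2\eta$ if $\omega_i=\omega_j$, and at least $6\sigma-2\eta$ otherwise. By (6), for $i\ne j$,
$$\omega_i\omega_j(\bar A_{ij}-\rho e^{-25\sigma^2})\ge c\rho\sigma^2 .$$
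So the Laplacian on $U$ with these weights is at least $cn\rho\sigma^2$ on $\mathbf 1^\perp$.

Now replace $\bar A$ by $A$. By Lemma 9, $\|A-\bar A\|_{\rm op}=O(n\rho\varepsilon)$, which bounds the change in the off-diagonal part. The change in the $i$th diagonal entry is at most
$$\Big|\sum_{j\in U_0}\omega_j(A_{ij}-\bar A_{ij})\Big|+\sum_{j\in U_1}(A_{ij}+\bar A_{ij})=\tilde O(n\rho\eta).$$
Here Bernstein's inequality applies because $U_0$ and $U_1$ depend only on the latent vectors. Both changes are $o(n\rho\sigma^2)$. By Lemma 10, $\omega\omega^\top$ is the unique solution of (9). ∎

Next we show that each weight $v_z$ is supported near its landmark. Put
$$B_z=\{(s,a,b):|s-s_z|\le\eta^{5/4},\ |a-a_z|\le\eta^{5/4},\ |b|\le t\}.$$

**Lemma 6.** The function $v_z$ vanishes on $\Omega\setminus B_z$, and $\int v_z\,d\nu\ge\eta^8$.

*Proof.* The $G_k$ are Lipschitz and $t\le\eta^5$, so $v_z\ge1/2$ when $|s-s_z|,|a-a_z|\le c\eta^4$. The density of $(s,a)$ is at least $c/\eta$ there. This proves the second claim.

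For the first claim, we expand $G_k$. Let $w_k^0$ be $w_k$ with $F_0(s)$ in place of $F(x)$. By (8), both functions vanish unless $|s-k\sigma|=\tilde O(\eta^{1/2})$, and they differ by $\tilde O(\eta^{3/2})$. Thus
$$\int w_k^0\,d\nu\ge c\eta^{1/2},\qquad\int|w_k-w_k^0|\,d\nu=\tilde O(\eta^2).\tag{11}$$
Let $H_k(s)=\int e^{-(s-s')^2}w_k(x')\,d\nu(x')$. The location of the support and (6) give, on $\Omega$,
$$(\log H_k)'(s)=-2s+2k\sigma+\tilde O(\eta^{1/2}),\qquad\log G_k(x)=\log H_k(s)+\tilde O(\eta^2).\tag{12}$$

Suppose in addition that $-4\sigma\le s\le0$. For $x'$ in the support of $w_k$, (4) gives
$$V(x-x')=(s-s')^2+(a-a')^2+\frac{\alpha(a-a')^3}{s-k\sigma}+\tilde O(\eta^{7/2}).$$
By (11), the probability measure proportional to $e^{-(s-s')^2}w_k\,d\nu$ is within $\tilde O(\eta^{3/2})$ in total variation of the one defined by $w_k^0$. Under the latter, $a'$ keeps its original law, which is symmetric with variance $\tau^2=(1+o(1))\eta^2$. Writing $\varphi(a)=a^3+3\tau^2a$, we obtain
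$$\log G_k(x)=\log H_k(s)-a^2-\tau^2-\frac{\alpha\varphi(a)}{s-k\sigma}+\tilde O(\eta^{7/2}).\tag{13}$$

Now let $x\in\Omega$ be any point with $v_z(x)>0$. Since $G_k(z)\ge c\eta^{1/2}$, the differences $\Lambda_k=\log G_k(x)-\log G_k(z)$ are $O(\eta^{7/2})$. Put $u=s-s_z$. By (12),
$$\Lambda_5-\Lambda_4=2\sigma u+\tilde O(\eta^{1/2}|u|+\eta^2),$$
so $u=\tilde O(\eta^2)$. Hence (13) applies to both $x$ and $z$. For some $\Lambda$ independent of $k$,
$$\Lambda_k=\Lambda+2k\sigma u-\alpha\,\frac{\varphi(a)-\varphi(a_z)}{s_z-k\sigma}+\tilde O(\eta^{1/2}|u|+\eta^{7/2}).$$
A first difference in $k$ now gives $u=\tilde O(\eta^3)$. The second difference in $k$ removes the first two terms, while the second difference of $1/(s_z-k\sigma)$ has order $1/\sigma$. Since $|\alpha|\ge c$, we get $\varphi(a)-\varphi(a_z)=\tilde O(\eta^{7/2})$. Finally $\varphi'\ge\eta^2$, so $|a-a_z|=\tilde O(\eta^{3/2})$. Thus $x\in B_z$. ∎

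The key step is that $\Phi$ separates the two communities to first order in $t$.

**Lemma 7.** For all $x^+\in\Omega^+$ and $x^-\in\Omega^-$,
$$\max_z|\Phi_z(x^+)-\Phi_z(x^-)|\ge n^{-5\sigma^2}\eta^{11}t=\eta^{-5}\varepsilon .$$

*Proof.* Let $f(\zeta)=V(x^+-\zeta)-V(x^--\zeta)$. By (6), $V(x^\pm-\zeta)\le5\sigma^2\log n$ on every box $B_z$. If $|f|\ge\eta^3t$ throughout some box, then $f$ has constant sign there, and Lemma 6 gives
$$|\Phi_z(x^+)-\Phi_z(x^-)|\ge\eta^8\cdot n^{-5\sigma^2}\cdot\eta^3t,$$
as required. Suppose instead that every box $B_z$ contains a point $\zeta^z$ with $|f(\zeta^z)|<\eta^3t$. We derive a contradiction.

Write $x^+=(s,a,t)$ and $x^+-x^-=(\delta_s,\delta_a,2t)$. By (6), $f$ is within $\tilde O(\eta^2)$ of an affine function of the first coordinate, with slope $-2\delta_s$. Comparing two columns gives $\delta_s=\tilde O(\eta^2)$.

At least two columns satisfy $|s-s_z|\ge\sigma/2$, and we keep only those. For their landmarks, the segment from $x^--\zeta^z$ to $x^+-\zeta^z$ has first coordinate at least $\sigma/3$ in absolute value, and $r=\tilde O(\eta)$ on it. So (5) holds along the segment. Let $I_z$ be the average of $\partial_bW$ over it, and note that $I_z=\tilde O(\eta^2)$.

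Put $M=|\delta_s|+\eta|\delta_a|$. Expand the quadratic part of $V$ exactly, integrate (5) for the rest, and replace $\zeta^z$ by $z$ in the linear terms. The bound on $f(\zeta^z)$ becomes
$$f_0-2\delta_ss_z-2\delta_aa_z+2tI_z=\tilde O(\eta^{1/4}M+\eta^3t),\tag{14}$$
where $f_0$ does not depend on $z$.

Taking differences of (14) between two columns and between two rows gives $M=\tilde O(\eta^{1/4}M+\eta^2t)$. Hence $M=\tilde O(\eta^2t)$. In particular the segment has length $O(t)$, and (5) yields
$$I_z=\frac{\beta(a-a_z)^2}{s-s_z}+\tilde O(\eta^{9/4}).$$
Now take the second difference of (14) over the three landmarks of one column. The affine terms cancel, leaving
$$\frac{4\beta t\eta^2}{s-s_z}=\tilde O(\eta^{9/4}t).$$
This is impossible, since $|\beta|\ge c$ and $|s-s_z|\le\sqrt{\log n}$. ∎

We can now state the result of this section. For the running time, we assume that the norm can be evaluated to inverse-polynomial accuracy in polynomial time.

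**Theorem 3.** Let $d\ge3$, and let the norm have a skew point. There is a constant $C_*$ with the following property. If
$$(\log n)^{-1/2}\le\sigma\le\tfrac14\qquad\text{and}\qquad n^{1-10\sigma^2}\rho\ge(\log n)^{C_*},$$
then there are $\mu$ and $0\prec\Sigma\preceq C\sigma^2I$ such that
$$p=\frac{(1+o(1))\rho}{\sqrt{1+4\sigma^2}},\qquad-p\log q\le\frac{n^{10\sigma^2}(\log n)^{C_*}}{n},$$
and a polynomial-time algorithm that knows the parameters outputs $\pm y$ with probability $1-O(1/n)$.

*Proof.* Take $C_*=42K+1$ and the model above. The formula for $p$ follows from (6). By Lemmas 1(a) and 4, $1-q\le CD\to0$, and
$$-np\log q\le2n\rho D\le Cn^{10\sigma^2}(\log n)^{33K+2}.$$

Assume that the conclusion of Lemma 5 holds. Assume also that (10) holds for the thirteen functions $1,w_k,v_z$, for both configurations $(x_i)$ and $(-x_i)$. These configurations have the same law and the same edge probabilities, so the whole event has probability $1-O(1/n)$. Replacing $(x,y)$ by $(-x,-y)$ if necessary, we may assume $\hat\omega=\omega$.

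By (10) with $w=1$, the rows of $\hat T$ sum to at most 2. Since $\psi$ is 1-Lipschitz, we obtain successively, for all $i$,
$$\hat F_i=F(x_i)+O(\varepsilon),\qquad\hat G_{k,i}=G_k(x_i)+O(\eta^{-1/2}\varepsilon),\qquad\hat\Phi_{z,i}=\Phi_z(x_i)+O(\eta^{-9/2}\varepsilon).$$
These bounds are deterministic on the event just described, so reusing the same edges in each step causes no difficulty. The last error is $o(\eta^{-5}\varepsilon)$. By Lemma 7, Step 4 labels every node correctly.

The population statistics are integrals over two rectangles, and Step 4 minimizes over the same rectangles. All functions involved have polylogarithmic Lipschitz constants, so a grid of mesh $1/n$ gives accuracy $o(\varepsilon)$. It suffices to solve (9) to additive error 1, by Lemma 10 and the spectral gap $cn\rho\sigma^2\to\infty$. So the algorithm runs in polynomial time.

Finally, add $n^{-8}I$ to the covariance to make it positive definite. Under the obvious coupling, each edge probability changes by $O(\rho n^{-4})$ in expectation. The law of the graph changes by $O(n^{-2})$ in total variation, and all the conclusions persist. ∎

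## 5 Discussion

For Euclidean norms, Theorem 2 gives the right order. Indeed, $\Sigma=0$ is an SBM, in which $np(1-q)^2\ge C\log n$ suffices for exact recovery [Chen and Xu, 2014]. Combining this with Theorems 1 and 3, the latter at $\sigma=(\log n)^{-1/2}$, gives the dichotomy.

**Corollary 1.** Fix a $C^4$ norm on $\mathbb R^d$ with $d\ge3$, and let $(\log n)^C/n\le\rho\le1/2$ for a large constant $C$. Over all $\mu$ and $\Sigma\preceq I$, the smallest gap $1-q$ that permits exact recovery is:

- of order $\sqrt{\log n/(np)}$ if the norm is Euclidean;
- between $c\log n/(np)$ and $(\log n)^{C}/(np)$ otherwise.

A polynomial separation also holds without the sparsity factor. With $\rho=1$ and a fixed $\sigma\le1/5$, Theorem 3 gives a density bounded away from 0 and 1, and a gap of at most $n^{-1+10\sigma^2+o(1)}$. Theorem 2 rules out such a gap for a Euclidean norm.

The objective $u^\top(2A-\mathbf 1\mathbf 1^\top+I)u$ used by Ke and Honorio does not find the labels in our construction. To see this, let $R_{ij}=e^{-(s_i-s_j)^2}$, which is a positive semidefinite matrix. By (6) and the bound on $A-\bar A$, we have $u^\top Au=\rho u^\top Ru+\tilde O(n^2\rho\eta^2)$ for all sign vectors $u$. The labels are independent of $R$, so $\mathbb E\,y^\top Ry\le n$. If $u$ splits the nodes at the median of the $s_i$, then expanding $e^{2s_is_j}$ gives, with high probability,
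$$u^\top Ru\ge2\Big(\sum_iu_is_ie^{-s_i^2}\Big)^2\ge cn^2\sigma^2 .$$
Both vectors are balanced, so $u$ has the larger objective. Thus $y$ is not optimal for this objective, and $yy^\top$ is not optimal for its semidefinite relaxation.

Our covariance is nearly singular, and this cannot be avoided. If $1-q\to0$, then $\mu\to0$ by Lemma 1, while Lemma 2 with $w=0$ shows that exact recovery requires $\mu^\top\Sigma^{-1}\mu\to\infty$. A linear change of variables makes the covariance isotropic, at the price of a norm that depends on $n$.

Several questions remain. We have not determined the power of the logarithm in the non-Euclidean case. Polyhedral norms such as $\ell_1$ and $\ell_\infty$ have no skew point, so only Theorem 1 applies to them. Our lower bounds also assume fixed dimension and bounded covariance.

## 6 Appendix

This section states the standard results used above.

**Lemma 8** (Anderson [1955]). If $Z$ is a centered Gaussian vector and $B$ is a closed convex set with $B=-B$, then $\mathbb P\{Z+m\in B\}\le\mathbb P\{Z\in B\}$ for every $m$.

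**Lemma 9** (Bernstein inequality; Tropp [2012, Theorem 1.4]). Let $X_k$ be independent, centered, symmetric $N\times N$ random matrices with $\|X_k\|_{\rm op}\le1$, and suppose $\|\sum_k\mathbb EX_k^2\|_{\rm op}\le v$. Then for every $u>0$,
$$\mathbb P\Big\{\Big\|\sum_kX_k\Big\|_{\rm op}\ge u\Big\}\le2N\exp\Big(-\frac{u^2/2}{v+u/3}\Big).$$
The scalar inequality is the case $N=1$.

**Lemma 10** (Laplacian certificate; see Abbe et al. [2016], Bandeira [2018]). Let $M$ be a symmetric matrix and $\omega$ a sign vector. Let $\mathcal L$ be the Laplacian with edge weights $\omega_i\omega_jM_{ij}$, and suppose that $\mathcal L\succeq\gamma I$ on $\mathbf 1^\perp$ for some $\gamma>0$. Then every $Y\succeq0$ with unit diagonal satisfies
$$\operatorname{Tr}\big(M(\omega\omega^\top-Y)\big)\ge\gamma\max_{i,j}(1-\omega_i\omega_jY_{ij}).$$

To check this quantitative form, write $\omega_i\omega_jY_{ij}=g_i\cdot g_j$ for unit vectors $g_i$ with mean $\bar g$. The left side equals $\sum_{k,l}\mathcal L_{kl}\,g_k\cdot g_l$, which is at least $\gamma\sum_k|g_k-\bar g|^2\ge\frac\gamma2|g_i-g_j|^2$.
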